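# Navigating Any Structure in High-Dimensional Linear Contextual Bandits at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Chen and Zheng (2025) study linear contextual bandits in which each of $K$ arms has its own high-dimensional parameter and Gaussian context, with arbitrary correlation between arms. Their main theorem converts prediction error $\epsilon$ from $N$ i.i.d. samples into regret $\tilde O(KN+T\epsilon)$. We show that a sample needed for accuracy $\epsilon$ can be obtained for regret $\tilde O(\epsilon)$ instead of a constant. The resulting algorithm, SCOPE, accepts any estimators that work on i.i.d. Gaussian designs. If arm $i$ can be estimated at rate $G_i/\sqrt N$, its regret is $\tilde O((T\sum_iG_i^2)^{1/2})$. A matching lower bound determines the minimax regret, up to powers of $\log T$, for arbitrary covariances and arbitrary star-shaped parameter classes of a common radius. For $s$-sparse parameters the regret falls from $K^{1/3}s^{1/3}T^{2/3}$ to $\sqrt{KsT}$, with no eigenvalue, margin or diversity condition. For jointly Gaussian contexts, a variant runs in polynomial time.

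## 1 Introduction

When the context dimension exceeds the horizon, a linear contextual bandit can be learned only if it has some structure. Two structures have received most attention: sparse parameters (Bastani & Bayati, 2020; Li et al., 2022) and decaying covariance eigenvalues (Komiyama & Imaizumi, 2023). The HOPE algorithm of Zhao et al. (2025) handles both, including problems in which they occur together or differ between arms. With $2N$ exploratory pulls per arm, their Theorem 1 reads
$$R(T)=\tilde O\big(KN+TG/\sqrt N\big),\tag{1}$$
where $G/\sqrt N$ bounds the error of their reward estimator. For fixed $G$, the best $N$ gives $(KG^2)^{1/3}T^{2/3}$.

This work replaces (1) by an optimal bound in the same model.

- ***Novelty.*** Removing uniform exploration is difficult because an arm's data are then selected by the other arms' contexts. We prove that any selection from $T$ Gaussian contexts can hide only $O(\log T)$ directions among a list of candidate parameters. Each high-dimensional arm can therefore be compressed to an arm of logarithmic dimension.
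- ***Theory.*** Theorem 1 multiplies the exploration cost in (1) by the target accuracy. Theorem 3 shows that the result is minimax optimal for general parameter classes, which may differ between arms. We work out all four scenarios of Zhao et al. (Table 1).
- ***Computation.*** The general algorithm may take exponential time. For jointly Gaussian contexts, Theorem 2 gives a polynomial-time reduction to the estimators, at an additive cost of $\tilde O(K^2)$.

## 2 Problem Formulation

There are $K$ arms and $T$ rounds, with $2\le K\le T$ and $T\ge3$.

**Contexts.** Round $t$ reveals $x_t^{(i)}\sim\mathcal N(0,\Sigma^{(i)})$ in $\mathbb R^p$ for every arm $i$. Rounds are independent. The dependence between arms within a round is arbitrary and need not be jointly Gaussian. Neither it nor the covariances are known.

**Rewards.** Pulling $i(t)$ yields $y_t=\mu_t^{(i(t))}+\xi_t$, where $\mu_t^{(i)}=\langle x_t^{(i)},\theta^{(i)}\rangle$. The noise is i.i.d., centered and independent of the contexts.

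**The Design Objective.** The regret is $R(T)=\mathbb E\sum_{t\le T}(\max_i\mu_t^{(i)}-\mu_t^{(i(t))})$.

**The High-dimensional Setting.** We put no restriction on $p$. Error is measured in the prediction norm $\|v\|_i=(v^\top\Sigma^{(i)}v)^{1/2}$, and vectors at distance zero are identified. Structure enters only through the following notion.

**Definition 1.** An *$(\epsilon,N)$-estimator* for arm $i$ is a map $\mathcal A$ such that
$$\Pr\big(\|\mathcal A(X,X\theta^{(i)}+g)-\theta^{(i)}\|_i\le\epsilon\big)\ge0.9,$$
where $X$ has $N$ i.i.d. $\mathcal N(0,\Sigma^{(i)})$ rows and $g\sim\mathcal N(0,I_N)$ is independent of $X$. We always take $N\ge\epsilon^{-2}$.

**Example 1** (Komiyama & Imaizumi, 2023; Zhao et al., 2025).

- (A) $\lambda_j(\Sigma^{(i)})=j^{-1-T^{-a}}$, with $a\in(0,1)$.
- (B) $\lambda_j(\Sigma^{(i)})=j^{-b}$ and $p=O(T^c)$, with $b\in(0,1)$ and $1<c<1/(1-b)$.

**Notation.** Let $L=\lceil\ln T\rceil$ and $\epsilon_l=2^{-l}$. The Euclidean norm is $|\cdot|$. The letter $C$ denotes a large absolute constant that may change between occurrences. The symbol $\tilde O$ hides powers of $\log T$. In the four scenarios it also hides powers of $\log p$ and dependence on $a,b,c$.

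## 3 The Previously Adopted Approaches

**Explore-then-commit.** Li et al. (2022), Komiyama & Imaizumi (2023) and Zhao et al. (2025) explore uniformly. Their estimators see i.i.d. data, but each sample costs constant regret.

**Greedy play.** Sivakumar et al. (2020) obtain regret of order $w\sqrt{KT}$, where $w$ is a Gaussian width, when every arm's context contains an independent isotropic perturbation of constant size. Ren & Zhou (2024) obtain square-root regret for sparse parameters under a diversity condition with $K$-dependent constants. The model above guarantees neither condition.

**Inverse gap weighting.** Foster & Rakhlin (2020) and Simchi-Levi & Xu (2022) obtain regret $\tilde O(\sqrt{KT\log|\mathcal F|})$ for a reward class $\mathcal F$; see also Qin & Zhang (2026). For $K$ sparse arms, $\log|\mathcal F|\approx Ks$, so the bound is $K\sqrt{sT}$. To our knowledge, this is the best earlier square-root bound in the present generality.

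**Limitations.** The first approach loses a power of $T$, and the second restricts the contexts. The third loses a factor $\sqrt K$ and needs regression guarantees on selected data.

## 4 A Selective Pointwise Estimator

We describe a *learner* for arm $i$ at level $l\ge1$, omitting the index $i$. Let $\epsilon=\epsilon_l$, and let $\mathcal A$ be an $(\epsilon,N)$-estimator. The learner owns a *pool* of past rounds, from which it reads contexts but no rewards. Each pool round is read at most once.

When consulted, the learner either predicts $\mu_t$ or abstains. After an abstention it may be *served*, which means that its arm is pulled and it receives the reward. It always abstains until Steps 1 and 2 are complete.

### 4.1 Step 1: Listing Candidates

The learner at level $l-1$ supplies a subspace of dimension at most $2L$, with a basis. For $l=1$ this subspace is $\{0\}$. In the coordinates of this basis, take an $\epsilon$-net of the ball of radius 2 with at most $(5/\epsilon)^{2L}$ points.

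Read $5L$ designs $X$, each with $N$ rows, from the pool. For every design and every net point $\theta_0$, draw $\lceil\exp(CL\epsilon^2N)\rceil$ independent vectors $g\sim\mathcal N(0,I_N)$. Put each $\mathcal A(X,X\theta_0+g)$ in a list $\mathcal F$. Then $|\mathcal F|\le e^D$ with $D=\lceil CL^2\epsilon^2N\rceil\ge L$.

### 4.2 Step 2: Compressing the List

Collect $60D$ groups of $\epsilon^{-2}$ served rounds. For a group $\mathcal G$ and $f,f'\in\mathcal F$, let
$$Q_{\mathcal G}(f,f')=\epsilon^2\sum_{t\in\mathcal G}\operatorname{sgn}\langle x_t,f-f'\rangle\,\big(y_t-\langle x_t,f\rangle\big).$$
Put $\tau=8\sqrt L\,\epsilon$ and $\kappa=4e^{16}\tau$. *Keep* $f$ if, for every $f'$, at least three quarters of the groups satisfy $|Q_{\mathcal G}(f,f')|\le\tau$.

Read $\lceil CLD\rceil$ more pool rounds, and let $\|v\|_{\rm emp}^2$ be the average of $\langle x,v\rangle^2$ over them. Choose a kept vector. Then repeatedly add a kept vector whose empirical distance from the span of the chosen ones exceeds $2\kappa$. Stop when none exists or when $2L$ vectors have been chosen.

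Let $W$ be their span, or $\{0\}$ if nothing was kept. Let $(w_j)$ be an empirically orthonormal basis of $W$.

### 4.3 Step 3: Predicting or Abstaining

From now on the learner uses only the features $\phi_t=(\langle x_t,w_j\rangle)_j$. It maintains $32L$ groups of $\epsilon^{-2}$ initially empty buckets. For a bucket $\mathcal B$, let $A_{\mathcal B}=\epsilon^2I+\sum_{u\in\mathcal B}\phi_u\phi_u^\top$.

If $\phi_t^\top A_{\mathcal B}^{-1}\phi_t>1$ for some bucket, the learner abstains. If it is served, it adds the round to the first such bucket.

Otherwise every bucket computes $\phi_t^\top A_{\mathcal B}^{-1}\sum_{u\in\mathcal B}\phi_uy_u$. The learner averages these numbers within each group and predicts the median of the averages.

## 5 The SCOPE Algorithm

SCOPE (Successive COmpression with Pointwise Estimation) receives a depth $\ell\ge0$ and an $(\epsilon_l,N_{i,l})$-estimator for every arm $i$ and level $l\le\ell$. For a large absolute constant $C_0$, put
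$$\gamma_l=C_0L^2\epsilon_l,\qquad B_{i,l}=\lceil C_0L^3N_{i,l}\rceil.$$

**Algorithm 1.** Play round 1 arbitrarily. For $P=1,2,4,\dots$, run the following epoch on rounds $P+1,\dots,\min(2P,T)$.

1. Let $h\le\ell$ be the largest depth with $\sum_i\sum_{l\le h}B_{i,l}\le P$.
2. Create new learners $(i,l)$ for $l\le h$. Give them disjoint pools of $B_{i,l}$ rounds from $1,\dots,P$.
3. In each round, start with all arms active. For $l=1,\dots,h$, consult the level-$l$ learners of the active arms.
   - If any abstains, serve the first that does and end the round.
   - Otherwise deactivate each arm whose prediction is more than $2\gamma_l$ below the largest.
4. If no learner abstained, pull an active arm and discard the reward.

Learner $(i,1)$ performs Step 1 at the start of the epoch. Learner $(i,l)$ performs it when $(i,l-1)$ completes Step 2, and it cannot be consulted before then.

**Fast SCOPE** replaces Step 1 by the procedure in App. B, and replaces $N_{i,l}$ by $N_{i,l}+K$ in $B_{i,l}$.

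**Table 1.** Regret up to logarithmic factors. Here $\Phi_b(K)=T(K/T)^{b/(2+2b)}$, and $M^2$ is the effective rank of the covariance on the estimated support.

| Scenario | Zhao et al. (2025) | This work | Matching lower bound |
|---|---|---|---|
| Sparse parameters | $K^{1/3}s^{1/3}T^{2/3}$ | $\sqrt{KsT}$ | yes |
| Example 1(A) | see Remark 2 | $K^{1/4}T^{3/4}$ | yes |
| Example 1(B), $b<\frac12$ | $K^{1/2}T^{\frac12+\frac{c(2-b)}4}$ | $\Phi_b(K)+K^{1/2}T^{\frac12+\frac{c(1-b)}2}$ | first term |
| Both sparsities | $K^{1/3}M^{2/3}T^{2/3}$ | $\min\{\sqrt{KsT},\Phi_b(K)\}$ | yes |
| $K_1$ sparse arms, $K_2$ of type 1(A) | see Remark 2 | $\sqrt{K_1sT}+K_2^{1/4}T^{3/4}$ | yes |
| Star-shaped classes | not treated | $\Psi(T)$ of Theorem 3 | yes |

## 6 Theoretical Analysis

**Assumption 1.** $\|\theta^{(i)}\|_i\le1$ for all $i$, and $\operatorname{var}(\xi_t)\le1$.

After rescaling the rewards, this is the upper half of Assumption 1(A) of Zhao et al. together with their noise condition. We do not need their spectral conditions, their lower bound on the signal variance, or support recovery.

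**Theorem 1.** *Under Assumption 1, SCOPE with any $(\epsilon_l,N_{i,l})$-estimators satisfies*
$$R(T)\le CL^2\,T\epsilon_\ell+CL^6\sum_{i=1}^K\sum_{l=1}^{\ell}\epsilon_lN_{i,l}.$$
*In particular, if $N_{i,l}=\lceil G_i^2/\epsilon_l^2\rceil$ with $G_i\ge1$, a suitable $\ell$ gives*
$$R(T)\le CL^4\Big(T\sum_iG_i^2\Big)^{1/2}.$$

Using a single $(\epsilon_\ell,N)$-estimator at every level recovers the explore-then-commit bound $\tilde O(KN+T\epsilon_\ell)$. The gain comes from using smaller samples at coarser levels.

**Theorem 2.** *Suppose in addition that the contexts of a round have a fixed, unknown, jointly Gaussian law, and that the noise is Gaussian with known variance. Then Fast SCOPE satisfies the bounds of Theorem 1 with an added term $CL^6K^2$. It uses $\mathrm{poly}(T)$ calls to the estimators and $\mathrm{poly}(T,p)$ further arithmetic operations and matrix decompositions.*

To state optimality, fix the covariances and classes $\Theta_i$, and let the noise be $\mathcal N(0,1)$. Let $R^*(T)$ be the minimax regret over all $\theta^{(i)}\in\Theta_i$ and all dependences between arms. Let $N_i^*(\epsilon)$ be the least $N\ge\epsilon^{-2}$ for which one map is an $(\epsilon,N)$-estimator for every $\theta^{(i)}\in\Theta_i$. Define
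$$\Psi(T)=\max_{l\ge1}\ \epsilon_l\min\Big\{T,\sum_iN_i^*(\epsilon_l)\Big\}.$$

**Theorem 3.** *Suppose each $\Theta_i$ is star-shaped about $0$ and $\max_{\theta\in\Theta_i}\|\theta\|_i=1$. Then*
$$\Psi(T)/(CL^6)\le R^*(T)\le CL^7\,\Psi(T).$$
*The lower bound uses only jointly Gaussian contexts.*

The minimax regret is thus determined by the sample complexities of $K$ ordinary regression problems.

**Remark 1.** When $\Sigma^{(i)}$ is known, Definition 1 also covers pointwise predictors such as the one in HOPE. Suppose $\hat\mu(x)$ errs by more than $\epsilon$ with probability at most $1/40$. With probability $0.9$ over the sample, it is then $\epsilon$-close to $\langle x,\theta\rangle$ on three quarters of the contexts. Output any $\theta'$ with that property. Then $|\langle x,\theta-\theta'\rangle|\le2\epsilon$ on half of the contexts, so $\|\theta-\theta'\|\le3\epsilon$.

The upper bounds below hold under Assumption 1.

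### 6.1 Scenario 1: Sparse Model Parameters

**Proposition 1.** *Suppose $\theta^{(i)}$ has at most $s_i\ge1$ nonzero entries. For arbitrary covariances, SCOPE with best subset selection has*
$$R(T)\le CL^4\Big(T\sum_is_i\log(ep/s_i)\Big)^{1/2}.$$

Suppose the covariances have bounded diagonals and eigenvalues bounded away from zero. Then Lasso is an $(\epsilon,O(s\log p/\epsilon^2))$-estimator (Bickel et al., 2009; Raskutti et al., 2010). In the setting of Theorem 2, this gives regret $\tilde O(\sqrt{KsT}+K^2)$ in polynomial time.

### 6.2 Scenario 2: (Approximately) Sparse Eigenvalues

**Proposition 2.** *Suppose $|\theta^{(i)}|\le1$, $\lambda_j(\Sigma^{(i)})\le j^{-b}$ with $b>0$, and $\operatorname{tr}\Sigma^{(i)}\le\Lambda$. SCOPE with principal component regression has*
$$R(T)=\tilde O\big(\Phi_b(K)+\sqrt{KT\Lambda}\big).$$

Example 1(A) allows $b=1$ and $\Lambda=1+\ln p$. Example 1(B) allows $\Lambda=O(T^{c(1-b)})$.

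**Remark 2.** For Example 1(A), with $K$ fixed and $p$ polynomial in $T$, Proposition 2 of Zhao et al. states the exponent $\max\{(a+2)/4,(2-a)/3\}$, which is below $3/4$. Their mixed bound inherits it. By Proposition 5 below, no algorithm attains an exponent below $3/4$ on this example. There is no formal contradiction, because their hypothesis $\|\Sigma\|_F/\|\Sigma\|_2\gtrsim\log T$ fails on Example 1(A) for large $T$. It also fails on Example 1(B) when $b\ge1/2$.

### 6.3 Scenario 3: Both Sparsities

**Proposition 3.** *Suppose $|\theta^{(i)}|\le1$ and $\theta^{(i)}$ is supported on an unknown set $S_i$ of size at most $s$. Suppose the submatrix $\Sigma^{(i)}[S_i]$ has $j$-th eigenvalue at most $j^{-b}$, where $b\ge1$. SCOPE with best subset selection has*
$$R(T)=\tilde O\big(\min\{\sqrt{KsT},\ \Phi_b(K)\}\big).$$

Nothing is assumed about the covariance outside the support.

### 6.4 Scenario 4: Mixed Sparsities

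**Proposition 4.** *If $K_1$ arms are $s$-sparse and the other $K_2$ satisfy the conditions of Proposition 2, then SCOPE has*
$$R(T)=\tilde O\big(\sqrt{K_1sT}+\Phi_b(K_2)+\sqrt{K_2T\Lambda}\big).$$

Each group is charged only for its own size. The explicit lower bounds in Table 1 all follow from one statement.

**Proposition 5.** *Let $K'\ge1$ arms have diagonal covariance with entries $1=\lambda_1\ge\lambda_2\ge\cdots$. Let the first coordinate of every other arm have variance 1. Suppose $5\le d\le p$ and $K'd/T\le\lambda_d$. Then every policy has regret at least $\sqrt{K'dT}/(CL^{3/2})$ on some jointly Gaussian instance.*

*In that instance, $|\theta^{(i)}|\le1$ and $\|\theta^{(i)}\|_i^2\in[1/4,1/2]$. The $K'$ parameters are supported on the first $d$ coordinates, and the others on the first coordinate.*

For Scenario 1, take $\Sigma=I$ and $d=s\le T/K$. For Scenario 2, take $d\asymp(T/K)^{1/(1+b)}$, with $b=1$ in Example 1(A). For Scenario 3, take the smaller of these two values of $d$. For Scenario 4, apply the proposition to each group.

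## 7 Conclusions

With Gaussian contexts, any regression guarantee can be converted into a bandit guarantee without uniform exploration, and the conversion is minimax optimal up to logarithms.

Three limitations remain. Like the tuned bounds for HOPE, ours require upper bounds on the estimators' sample complexities. Polynomial time is proved only for jointly Gaussian contexts and Gaussian noise. The constants and logarithmic factors are large, and we make no claim about practical performance.

## A Related Works

**Contextual bandits.** Section 3 discusses the closest bounds. Logarithmic regret is possible under margin conditions (Bastani & Bayati, 2020), which are not assumed here. Spectral rates like those of Proposition 2 are familiar from kernel bandits (Valko et al., 2013). We include them to cover the mixed scenario.

The levels of Algorithm 1, and the independence they provide, come from Auer (2002) and Chu et al. (2011). Abernethy et al. (2013) reduce bandits to learners that may abstain. The buckets resemble the counting argument of Russo & Van Roy (2013).

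**Regression.** Several other tools are borrowed.

- Hopkins et al. (2022) build covers by running a learner on artificial labels.
- The test in Step 2 combines Scheffé tests (Devroye & Lugosi, 2001) with median-of-means tournaments (Lugosi & Mendelson, 2020).
- Karmalkar et al. (2019) use anti-concentration to bound the number of plausible regressors.
- The greedy span is the reduced basis method (Binev et al., 2011).
- The rotations in App. B come from the comparison of linear normal experiments (Hansen & Torgersen, 1974). Manikantan & Bhattacharjee (2026) compare selected and i.i.d. Gaussian designs by other means.
- The use of local entropy in App. F goes back to Le Cam (1973).

To our knowledge, the compression to logarithmic dimension under arbitrary selection, the polynomial bound on label guessing, and Theorems 1–3 are new.

## B Omitted Algorithmic Details

This is Step 1 of Fast SCOPE for learner $(i,l)$. Independent noise is first added to the rewards, so that the noise is $\mathcal N(0,1)$. Put
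$$r_0=2KL^2,\qquad n=N+r_0,\qquad m=4\lceil75e^{40}n\rceil.$$
The learner performs the following *trial* $8L$ times in succession.

1. Wait until served $m$ times, storing all contexts and the reward of these rounds. They form the *batch*, with arm-$i$ data $(X,y)$. Then read $n$ pool rounds, with arm-$i$ design $X'$.

2. The *scores* are the features of all learners of level at most $l$ that have completed Step 2. They are linear functionals of a round's contexts, and there are at most $r_0$ of them. Discard each score that, on the $n$ pool rounds, is a linear combination of older scores. Evaluating the rest on the batch and on the pool rounds gives $U\in\mathbb R^{m\times r}$ and $U'\in\mathbb R^{n\times r}$.

3. Change the basis of the scores so that $U'^\top U'=I$ and $U^\top U=\operatorname{diag}(s_1,\dots,s_r)$. Choose orthogonal matrices $O,O'$, depending only on $U,U'$, such that
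$$OU=\begin{bmatrix}\operatorname{diag}(\sqrt{s_j})\\0\end{bmatrix},\qquad O'U'=\begin{bmatrix}I\\0\end{bmatrix}.$$

4. Let $\omega_j=(\tilde x_j,\tilde y_j)$ be the rows of $O[X,y]$, and let $\tilde x'_j$ be the rows of $O'X'$. Put $J=\{j\le r:s_j<1\}$. For $z\in\mathbb R^J$, let $\Omega(z)$ have rows
$$\Omega(z)_j=\begin{cases}(\tilde x'_j,z_j),&j\in J,\\ s_j^{-1/2}\omega_j+(1-1/s_j)^{1/2}\omega_{n+j},&j\le r,\ j\notin J,\\ \omega_j,&r<j\le n.\end{cases}$$

5. Draw $4T^4$ independent vectors $z$ with independent coordinates $z_j\sim\mathcal N(\tilde y_j/\sqrt{s_j},1/s_j)$. For each, apply $\mathcal A$ to the first $N$ rows of $O'^\top\Omega(z)$, and add the output to $\mathcal F$.

The list has at most $32LT^4$ elements, so Step 2 is run with $D=\lceil CL\rceil$.

## C Theoretical Results and Proofs

Every learner that is created has $\epsilon_l^{-2}\le N_{i,l}\le T$, and hence $l\le L$. At most $2T$ learners are created in all.

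### C.1 The General Regret Bound

**Proposition 6.** *In the settings of Theorems 1 and 2, learner $(i,l)$ reads at most $B_{i,l}$ pool rounds. Moreover, with probability $1-O(T^{-2})$, every learner $(i,l)$ is served at most $B_{i,l}$ times and all its predictions have error at most $\gamma_l$.*

This is proved in Apps. D and E.

**Proof of Theorems 1 and 2.** Work on the event of Proposition 6, intersected with the event that all $|\mu_t^{(i)}|\le\gamma_0$. The complement has probability $O(T^{-2})$. The regret of one round has second moment at most $CL$, so by Cauchy–Schwarz the complement contributes at most $C\sqrt L$. The same bound covers round 1.

On this event an optimal arm is never deactivated, and every arm that survives level $l$ is within $4\gamma_l$ of optimal. Serving a level-$l$ learner therefore costs at most $4\gamma_{l-1}=8\gamma_l$. The regret of an epoch is at most
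$$8\sum_i\sum_{l\le h}\gamma_lB_{i,l}+4\gamma_hP.$$
If $h<\ell$, then $P<\sum_i\sum_{l\le h+1}B_{i,l}$, and so $\gamma_hP\le2\sum_i\sum_{l\le h+1}\gamma_lB_{i,l}$. There are $O(L)$ epochs, and their values of $P$ sum to at most $2T$. Summing over epochs proves the first bound.

For $N_{i,l}=\lceil G_i^2/\epsilon_l^2\rceil$, the bound is at most $CL^2T\epsilon_\ell+CL^6\sum_iG_i^2/\epsilon_\ell$. Choose $\epsilon_\ell\asymp\min\{1,L^2(\sum_iG_i^2/T)^{1/2}\}$.

For Fast SCOPE, the larger budgets add $CL^6\sum_{i,l}\epsilon_lK\le CL^6K^2$. Its lists have polynomial size, so every step takes polynomial time. ∎

### C.2 The Four Scenarios

We use the following standard consequence of the singular value bounds for Gaussian matrices.

**(G)** On a fixed $d$-dimensional subspace, the empirical norm from at least $C(d+u)$ i.i.d. Gaussian contexts is within a factor 2 of $\|\cdot\|$, with probability at least $1-e^{-u}$.

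**Lemma 1.** *Let $\mathcal M$ be a union of at most $e^H$ subspaces of dimension at most $d$, or a finite subset of such a union. Let $u\ge1$ and $\epsilon\le1$, and suppose $\operatorname{dist}(\theta,\mathcal M)\le\epsilon/8$. With $N\ge C(d+H+u)/\epsilon^2$ samples as in Definition 1, least squares over $\mathcal M$ has error at most $\epsilon$ with probability at least $1-2e^{-u}$.*

*Proof.* Enlarge each subspace by $\theta$. By a union bound, with the stated probability two things hold on each enlarged subspace: the comparison in (G), and the bound $\nu=C\sqrt{d+H+u}$ on the length of the projection of $g$ onto its image under $X$.

For $f\in\mathcal M$, put $A=|X(\hat\theta-\theta)|$ and $B=|X(f-\theta)|$. Optimality of $\hat\theta$ gives $A^2-B^2\le2\nu(A+B)$, so $A\le B+2\nu$. Hence $\|\hat\theta-\theta\|\le4\|f-\theta\|+4\nu/\sqrt N$. ∎

Suppose $N_{i,l}=\lceil G_i^2(\epsilon_l)/\epsilon_l^2\rceil$, with $G_i\ge1$ nonincreasing. For every dyadic $\epsilon\le1$, Theorem 1 then gives
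$$R(T)=\tilde O\Big(T\epsilon+\sum_iG_i^2(\epsilon)/\epsilon\Big).\tag{2}$$

**Proof of Proposition 1.** Lemma 1, applied to coordinate subspaces, gives $G_i^2=Cs_i\log(ep/s_i)$. Apply Theorem 1. ∎

**Proof of Proposition 2.** Put $\lambda=\epsilon^2/384$ and $d=\min\{p,\lceil\lambda^{-1/b}\rceil\}$. Koltchinskii & Lounici (2017) show that $n$ centered Gaussian samples with covariance $S$ satisfy
$$\mathbb E\|\hat S-S\|_{\rm op}\le C\big(\sqrt{\|S\|_{\rm op}\operatorname{tr}S/n}+\operatorname{tr}S/n\big).$$
Apply this to $(\Sigma+\lambda I)^{-1/2}x$ with $n\ge C\Lambda/\lambda$. With probability $0.95$,
$$\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I).$$
The component $v$ of $\theta$ orthogonal to the top $d$ eigenvectors of $\hat\Sigma$ then satisfies $\|v\|^2\le2(\lambda_{d+1}(\hat\Sigma)+\lambda)\le6\lambda=(\epsilon/8)^2$.

Apply Lemma 1 to the span of these eigenvectors, using fresh samples. This gives $G^2(\epsilon)=O(\epsilon^{-2/b}+\Lambda)$. In (2), take $\epsilon$ of the order of the larger of $(K/T)^{b/(2+2b)}$ and $\sqrt{K\Lambda/T}$, capped at 1. ∎

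**Proof of Proposition 3.** We use a determinantal sampling identity (cf. Dereziński et al., 2020). Let $A$ consist of the columns of $\Sigma^{1/2}$ indexed by $S$. Put $v=A\theta_S$ and $\lambda=\epsilon^2/128$.

Draw $J\subseteq S$ with probability proportional to $\lambda^{-|J|}\det(A_J^\top A_J)$. The normalizer is $\det(I+AA^\top/\lambda)$. Differentiating it in $\lambda$ gives
$$\mathbb E|J|=\sum_j\frac{\lambda_j(\Sigma[S])}{\lambda_j(\Sigma[S])+\lambda}\le\lambda^{-1/b}(2+\ln p)=:d.$$
Let $\delta_J$ be the Euclidean distance from $v$ to the span of $A_J$. Expanding in the principal minors of the Gram matrix of $[A,v]$ gives
$$1+\frac{\mathbb E\delta_J^2}\lambda=\frac{\det(I+(AA^\top+vv^\top)/\lambda)}{\det(I+AA^\top/\lambda)}=1+v^\top(\lambda I+AA^\top)^{-1}v\le2.$$
So some $J$ has $|J|\le2d$ and $\delta_J^2\le2\lambda=(\epsilon/8)^2$. Lemma 1 gives $G^2(\epsilon)=C\min\{s,d\}\log(ep)$, and (2) finishes the proof. ∎

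**Proof of Proposition 4.** Use the two values of $G_i^2$ from Propositions 1 and 2 in (2). Take $\epsilon$ of the order of the largest of $\sqrt{K_1s/T}$, $(K_2/T)^{b/(2+2b)}$ and $\sqrt{K_2\Lambda/T}$, capped at 1. ∎

## D Proof of Proposition 6

Fix a learner. We show that the probability that it fails, while the learner below it has succeeded in Step 2, is $O(T^{-3})$. A union bound over learners then suffices. Two facts are used repeatedly.

**(F1)** Contexts that arrive after a stopping time are i.i.d. and independent of everything read so far. So if $v$ is known at that time, then with probability at least $1-2T^{-7}$ all later rounds satisfy $|\langle x_t,v\rangle|\le4\sqrt L\|v\|$, whether or not they are served.

**(F2)** We may generate the noise from a separate i.i.d. sequence for each step of each learner.

- The rewards of Step 2 are unused until its sample is complete. Its list and its contexts are therefore independent of its noise sequence.
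- The rewards of Step 3 affect only the learner's predictions. These affect only higher levels and the discarded pulls, which never affect levels up to $l$. The rounds in which the learner predicts, and the contexts in its buckets, are therefore independent of its Step 3 noise sequence.

### D.1 The List Contains an Accurate Vector

**Lemma 2.** *Suppose $l=1$, or the learner below satisfies the conclusion of Lemma 3. With probability $1-O(T^{-3})$, the list of Section 4.1 contains a vector $f^\circ$ with $\|f^\circ-\theta\|\le\epsilon$.*

*Proof.* Some net point satisfies $\|\theta_0-\theta\|\le C\sqrt L\epsilon$. For $l=1$ this is Assumption 1.

Call a design $X$ *good* if $\mathcal A$ succeeds with conditional probability at least $1/2$ given $X$, and $|X(\theta-\theta_0)|^2\le4N\|\theta-\theta_0\|^2$. By Markov's inequality, $X$ is good with probability at least $1-0.2-0.25$. So one of the $5L$ designs is good, except with probability $T^{-3}$.

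For a good $X$, let $E$ be the set of label vectors on which $\mathcal A$ succeeds. Let $\mathbb P=\mathcal N(X\theta,I)$ and $\mathbb Q=\mathcal N(X\theta_0,I)$. Data processing gives $\mathbb P(E)\ln(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$. Hence
$$\mathbb Q(E)\ge\tfrac14\exp\big(-|X(\theta-\theta_0)|^2\big)\ge\exp(-CL\epsilon^2N).$$
With a larger constant in the number of draws, some draw lands in $E$, except with probability $T^{-3}$. ∎

### D.2 Selection Hides Few Directions

**Lemma 3.** *Let $D\ge L$ be an integer. Suppose $|\mathcal F|\le e^D$ and $\mathcal F$ contains $f^\circ$ with $\|f^\circ-\theta\|\le\epsilon$. With probability $1-O(T^{-3})$, there is $\bar\theta=\sum_j\beta_jw_j\in W$ with $|\beta|\le2$ and $\|\bar\theta-\theta\|\le4\kappa+\epsilon\le C\sqrt L\epsilon$.*

*Proof.* Put $k=2L$.

*Step 1: $f^\circ$ is kept.* By (F1), the term $\theta-f^\circ$ contributes at most $4\sqrt L\epsilon$ to any $|Q_{\mathcal G}(f^\circ,f')|$. By (F2) and Chebyshev's inequality, the noise contributes more than $4\epsilon$ with probability at most $1/16$, independently over groups. By Hoeffding's inequality, more than a quarter of the groups fail with probability at most $\exp(-120D(3/16)^2)\le e^{-4D}$. A union bound over $f'$ leaves failure probability $T^{-3}$.

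*Step 2: kept vectors agree on many served rounds.* For any $f,f'$,
$$Q_{\mathcal G}(f,f')+Q_{\mathcal G}(f',f)=-\epsilon^2\sum_{t\in\mathcal G}|\langle x_t,f-f'\rangle|.$$
If both are kept, the group average of $|\langle x_t,f-f'\rangle|$ is at most $2\tau$ in at least half of the groups. Therefore
$$|\langle x_t,f-f'\rangle|\le4\tau\quad\text{on at least a quarter of the collected rounds.}\tag{3}$$

*Step 3: few contexts hide many directions.* Call a tuple $(f_0,\dots,f_k)$ from $\mathcal F$ *spread* if, for each $j\ge1$, the $\|\cdot\|$-distance from $f_j$ to the span of its predecessors exceeds $\kappa$. Call a context $x$ *blind* for the tuple if $|\langle x,f_j-f_0\rangle|\le4\tau$ for at least $k/8$ indices $j\ge1$.

For a spread tuple, $\langle x,f_j-f_0\rangle$ is Gaussian with standard deviation greater than $\kappa$, conditionally on the variables with smaller index. It thus lies in $[-4\tau,4\tau]$ with conditional probability at most $4\tau/\kappa=e^{-16}$. A union bound over index sets gives
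$$\Pr(x\text{ is blind})\le2^ke^{-2k}\le e^{-2L}.$$
Consider *all* rounds after $\mathcal F$ was formed. At least $30D$ of them are blind with probability at most $(Te^{-2L})^{30D}\le e^{-30LD}$. There are at most $e^{(2L+1)D}$ tuples. So, except with probability $T^{-3}$, every spread tuple has fewer than $30D$ blind rounds.

*Step 4: conclusion.* Suppose a spread tuple consists of kept vectors. Averaging (3) over $j$ shows that at least an eighth of the collected rounds are blind for it. There are $60D\epsilon^{-2}\ge240D$ collected rounds, which contradicts Step 3.

By (G) and a union bound, except with probability $T^{-3}$, the empirical norm is within a factor 2 of $\|\cdot\|$ on the span of any $k+1$ list elements. If the greedy procedure could choose $k+1$ vectors, they would form a spread tuple of kept vectors. So when it stops, every kept vector is within empirical distance $2\kappa$ of $W$. In particular, $\operatorname{dist}(f^\circ,W)\le4\kappa$.

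Let $\bar\theta$ be the $\|\cdot\|$-projection of $\theta$ onto $W$. Then $\|\bar\theta-\theta\|\le4\kappa+\epsilon$ and $|\beta|=\|\bar\theta\|_{\rm emp}\le2\|\theta\|\le2$. ∎

### D.3 Predictions and Budgets

**Lemma 4.** *Given the conclusion of Lemma 3, with probability $1-O(T^{-3})$ the learner is served at most $CL^3/\epsilon^2$ times in Step 3, and all its predictions have error at most $CL^2\epsilon$.*

*Proof.* Apply (F1) to each $w_j$ and to $\theta-\bar\theta$. All later rounds then satisfy
$$|\phi_t|^2\le128L^2,\qquad|\mu_t-\beta^\top\phi_t|\le\zeta:=CL\epsilon.$$
Each addition to a bucket at least doubles $\det A_{\mathcal B}$. A bucket of size $q$ thus has $2^q\le(1+128L^2T^2)^{2L}$, so $q\le CL^2$. This proves the first claim.

When the learner predicts, a bucket outputs $\sum_ua_uy_u$ with $a_u=\phi_t^\top A_{\mathcal B}^{-1}\phi_u$. Here $\sum_ua_u^2\le\phi_t^\top A_{\mathcal B}^{-1}\phi_t\le1$, and
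$$\Big|\sum_ua_u\beta^\top\phi_u-\beta^\top\phi_t\Big|=\epsilon^2|\phi_t^\top A_{\mathcal B}^{-1}\beta|\le2\epsilon.$$
The bias of the bucket is therefore at most $2\epsilon+\zeta(1+\sqrt q)\le CL^2\epsilon$.

By (F2), the noise terms of different buckets are conditionally independent and centered, with variance at most 1. A group's average noise exceeds $2\epsilon$ in absolute value with probability at most $1/4$. This happens in half of the $32L$ groups with probability at most $e^{-4L}$. Take a union bound over $t$. ∎

For SCOPE, the learner reads $5LN+\lceil CLD\rceil\le CL^3N$ pool rounds. It is served at most $(60D+CL^3)/\epsilon^2\le CL^3N$ times.

For Fast SCOPE, Lemma 6 below replaces Lemma 2. The trials use at most $8Lm\le CL(N+KL^2)$ rounds of each kind, so both totals are at most $CL^3(N+K)$.

None of these constants depends on $C_0$, and Proposition 6 follows. ∎

## E The Polynomial List

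**Lemma 5.** *Let $m=4q$ with an integer $q\ge r_0$, and consider a $T\times r_0$ standard Gaussian matrix. With probability at least $1-r_0^2T^{-m}$, the following holds for all $j\le r\le r_0$ and every submatrix $U$ made of $m$ rows and the first $r$ columns: the product of the $j$ smallest eigenvalues of $U^\top U$ is at least $(m/33)^jT^{-8}$.*

*Proof.* Fix the rows, $r$ and $j$. Let $A=(U^\top U)^{-1}$, and let $\Delta$ be the product of its $j$ largest eigenvalues. Let $Y$ be an independent $r\times j$ standard Gaussian matrix, and write $Y=V(Y^\top Y)^{1/2}$. Keeping only the top $j$ eigendirections of $A$ gives
$$\Delta\det(Y_1^\top Y_1)\le\det(Y^\top AY)=\det(Y^\top Y)\det(V^\top AV),\tag{4}$$
where $Y_1$ is a $j\times j$ standard Gaussian matrix independent of $A$.

Given $Y$, the matrix $(V^\top AV)^{-1}$ is standard Wishart with $m-r+j$ degrees of freedom. The determinant of a $j\times j$ standard Wishart matrix with $d$ degrees of freedom is a product of independent variables $\chi^2_d,\dots,\chi^2_{d-j+1}$. The moment formulas for these variables give
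$$q!\le\mathbb E(\chi_d^2)^q\le(3q)^q\quad(1\le d\le q),\qquad\mathbb E(\chi^2_d)^{-q}\le q^{-q}\quad(d\ge3q).$$
Taking $q$-th moments in (4) yields $\mathbb E\Delta^q\le(3^q/q!)^j\le(33/m)^{qj}$. So $\Delta>(33/m)^jT^8$ has probability at most $T^{-2m}$. There are at most $r_0^2T^m$ choices of the rows, $r$ and $j$. ∎

**Lemma 6.** *In the setting of Theorem 2, the probability that all trials of App. B are completed without listing a vector within $\epsilon$ of $\theta$ is at most $T^{-3}$.*

*Proof.* Condition on everything read before a trial starts. We show that the trial is completed and fails with probability at most $2/3$. This suffices, since $(2/3)^{8L}\le T^{-3}$.

*Step 1: selection acts only through the scores.* Consider an observer who, in each round, is first shown the values of the existing scores. These determine whether the round enters the batch. If it does not, the observer is shown the whole round. The observer also sees the pool rounds and random draws that the other learners of level at most $l$ use. When a new score is created, the observer is shown its values on the batch collected so far.

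The batch is unused until it is complete, so the observer can run all levels up to $l$. Given the observer's knowledge, the batch rounds are independent, and each has the law of a fresh round conditioned on its displayed scores. This follows by induction. A new round is independent of the batch, and its admission depends only on displayed values. A new score is a linear functional determined by what the observer already knows.

Let $\mathcal H$ be the observer's knowledge when the batch is complete.

For the analysis, orthonormalize the scores in $L^2$ in order of creation, dropping dependent ones. Almost surely the algorithm drops the same ones, since $n\ge r_0$. Each orthonormalized value, when first displayed, is then $\mathcal N(0,1)$ given the past. Enter these values in a $T\times r_0$ array indexed by rounds and scores, and fill the remaining entries with fresh normals. The entries are revealed in a predictable order, so the array is i.i.d. Gaussian. In this basis, $U$ is one of the submatrices in Lemma 5.

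*Step 2: the correct guess gives an i.i.d. sample.* Attach unobserved labels $y'=X'\theta+g'$ to the pool rounds, with independent $g'\sim\mathcal N(0,I_n)$. By Step 1 and joint Gaussianity, given $(\mathcal H,U')$ we have
$$[X,y]=U\Gamma+\Xi,\qquad[X',y']=U'\Gamma+\Xi'.$$
Here $\Gamma$ is fixed, and all rows of $\Xi$ and $\Xi'$ are i.i.d. centered Gaussian vectors. Their last coordinate has variance at most 2. Multiplication by $O$ and $O'$ preserves the law of these rows.

Let $z^*=((O'y')_j)_{j\in J}$. Row $j$ of $\Omega(z^*)$ has mean $\Gamma_j$ for $j\le r$ and mean 0 otherwise. Its noise is a combination of rows of $O\Xi$ and $O'\Xi'$ whose squared coefficients sum to 1, and no noise row is used twice. So $\Omega(z^*)$ has the same conditional law as $O'[X',y']$. Given $\mathcal H$, the matrix $O'^\top\Omega(z^*)$ is therefore an i.i.d. regression sample, and $\mathcal A$ succeeds on it with probability at least $0.9$.

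*Step 3: comparing densities.* Condition on $\mathcal H$, the batch and the pool contexts. Let $\varphi$ be the conditional density of $z^*$, and let $\psi$ be the density of a guess. Then $\varphi\le(2\pi)^{-|J|/2}$ and
$$\psi(z^*)=(2\pi)^{-|J|/2}\prod_{j\in J}\sqrt{s_j}\,\exp\big(-\tfrac12(\sqrt{s_j}z_j^*-\tilde y_j)^2\big).$$
Given only $(\mathcal H,U')$, each $\sqrt{s_j}z_j^*-\tilde y_j$ with $j\in J$ is centered with variance at most 4. By Markov's inequality, with probability at least $0.9$,
$$\psi(z^*)\ge\Pi\,\varphi(z^*),\qquad\text{where }\Pi=\prod_{j\in J}e^{-20}\sqrt{s_j}.$$
Let $E$ be the set of $z$ on which $\mathcal A$ succeeds and $\psi(z)\ge\Pi\varphi(z)$. Then $\Pr(z^*\in E\mid\mathcal H)\ge0.8$. So with conditional probability at least $0.6$ we have $\int_E\varphi\ge1/2$, and in that case each guess succeeds with probability at least $\Pi/2$.

*Step 4: bounding $\Pi$.* In the orthonormal basis, $U'^\top U'\preceq9nI$ except with probability $e^{-n/2}$. The $s_j$ are the generalized eigenvalues of $(U^\top U,U'^\top U')$, and $J$ indexes the smallest ones. By the Courant–Fischer theorem and Lemma 5, outside an event of probability at most $0.1$,
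$$\Pi^2\ge\Big(\frac{m}{297e^{40}n}\Big)^{|J|}T^{-8}\ge T^{-8}.$$
When each guess succeeds with probability at least $T^{-4}/2$, all $4T^4$ guesses fail with probability at most $e^{-2}$. The total failure probability is at most $0.4+0.1+e^{-2}<2/3$. ∎

## F Lower Bounds

Orthogonality for arm $i$ refers to $\Sigma^{(i)}$, and the noise is $\mathcal N(0,1)$. Given vectors $e_i$ with $\|e_i\|_i=1$, we use the contexts
$$x^{(i)}=z\,\Sigma^{(i)}e_i+u^{(i)},\qquad z\sim\mathcal N(0,1),\qquad u^{(i)}\sim\mathcal N\big(0,\Sigma^{(i)}-\Sigma^{(i)}e_ie_i^\top\Sigma^{(i)}\big),\tag{5}$$
with $z,u^{(1)},\dots,u^{(K)}$ independent. Then $\langle x^{(i)},e_i\rangle=z$, and $\langle x^{(i)},v\rangle=\langle u^{(i)},v\rangle$ for $v\perp e_i$.

### F.1 A Packing Bound

**Lemma 7.** *Let $\emptyset\ne I\subsetneq[K]$, $\alpha\ge0$, $\rho>0$ and $H\ge4$. For $i\in I$, let $V_i$ be a set of at least $e^H$ vectors of norm $\rho$, orthogonal to $e_i$ and pairwise at least $\rho/50$ apart. To each $v\in V_i$ attach a parameter within $\rho/(CL)$ of $\alpha e_i+v$. Give each arm outside $I$ the parameter $\alpha e_i$. Under (5), every policy has*
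$$R(T)\ge\frac{\min\{T\rho,\ |I|H/\rho\}}{CL^{3/2}}$$
*for some choice of $v_i\in V_i$, $i\in I$.*

*Proof.* Draw the $v_i$ independently and uniformly.

*Information.* Compare with the instance in which every mean reward is $\alpha z$. The mutual information between $(v_i)_{i\in I}$ and the first $t$ rounds is at most
$$\tfrac t2\,\mathbb E\max_i\langle x^{(i)},\theta^{(i)}-\alpha e_i\rangle^2\le CtL\rho^2.$$
By independence, this also bounds the sum of the individual informations. Fix $t\le|I|H/(4CL\rho^2)$. By Fano's inequality, any decoders of the $v_i$ have average error probability at least $1/2$.

Let $\bar v_i$ be the posterior mean, and write $\|\bar v_i\|_i=(1-\delta_i)\rho$ with $\delta_i\in[0,1]$. Decoding by the point nearest to $\bar v_i$ errs only if $\|v_i-\bar v_i\|_i\ge\rho/100$. Also,
$$\mathbb E\|v_i-\bar v_i\|_i^2=\rho^2-\mathbb E\|\bar v_i\|_i^2\le2\rho^2\,\mathbb E\delta_i.$$
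So the average of $\mathbb E\delta_i$ over $I$ is at least $1/C$.

*Regret in round $t+1$.* Evaluate the chosen action using the parameters $\alpha e_i+v_i$. Since the new contexts are independent of the past, the expected regret is at least
$$\rho\,\mathbb E\Big[\max\big(0,\max_{i\in I}g_i\big)-\max\big(0,\max_{i\in I}(1-\delta_i)g_i\big)\Big],\tag{6}$$
where the $g_i$ are i.i.d. standard normals independent of $\delta$. The bracket is nonnegative.

Let $i^*$ index the largest $g_i$, and let $g'$ be the maximum of 0 and the other $g_i$. On the event $\{g_{i^*}\ge g'+L^{-1/2}\}$, the bracket is at least $\delta_{i^*}L^{-1/2}$. The index $i^*$ is uniform and independent of this event.

The event has probability at least $e^{-4}/3$. Indeed, $g_{i^*}>0$ and $g'\le2\sqrt L$ hold together with probability at least $1/3$. Given $g_{i^*}>0$ and the other values, $g_{i^*}$ is a normal variable conditioned to exceed $g'$, and the normal hazard rate at $x\ge0$ is at most $x+1$.

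Thus (6) is at least $\rho/(C\sqrt L)$. Replacing each $\alpha e_i+v_i$ by a parameter within distance $\eta$ changes the expected regret of the round by at most $C\eta\sqrt L$. For $\eta=\rho/(CL)$ with a large constant, this is at most half of the bound. Sum over the admissible $t\in\{0,\dots,T-1\}$. ∎

**Proof of Proposition 5.** Let $e_i$ be the first coordinate vector, $\alpha=1/2$ and $\rho=\frac12\sqrt{K'd/T}$. Let $I$ be the $K'$ arms, with one removed if $K'=K$.

By a volume argument, a ball of radius $\rho$ in dimension $d-2$ contains $50^{d-2}\ge e^d$ points that are $\rho/50$ apart. Lift them to the $\|\cdot\|_i$-sphere of radius $\rho$ in coordinates $2,\dots,d$, and call the result $V_i$. These vectors satisfy $|v|^2\le\rho^2/\lambda_d\le1/4$. Apply Lemma 7 with $H=d$ and parameters $\alpha e_i+v$. ∎

### F.2 Proof of Theorem 3

**Upper bound.** Let $\ell$ be the largest level with $\sum_iN_i^*(\epsilon_\ell)\le T$, or 0 if there is none. Then $\ell\le L$, and $\epsilon_l\sum_iN_i^*(\epsilon_l)\le\Psi$ for each $l\le\ell$. Also $T\epsilon_\ell=2T\epsilon_{\ell+1}\le2\Psi$. Apply Theorem 1.

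**Lower bound.** Each $\Theta_i$ contains a vector $e_i$ of norm 1, and hence all $\alpha e_i$ with $\alpha\in[0,1]$.

*Step 1: $R^*\ge\sqrt{KT}/C$.* Use (5), and let $\Delta=\frac12\sqrt{K/T}$. Under $\mathbb P_0$, every arm $j$ has parameter $e_j/2$. Under $\mathbb P_i$, arm $i$ has $(1/2+\Delta)e_i$ instead. Then $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=K/8$, so the average total variation distance is at most $1/4$.

Let $\nu=\mathbb E\max(z,0)$ and $F_{t,i}=\mathbb E[z_t\mathbf 1\{i(t)=i\}\mid\text{past}]\in[-\nu,\nu]$. Since $\sum_iF_{t,i}=0$, the average over $i$ of $\mathbb E_iF_{t,i}$ is at most $\nu/2$. The regret of round $t$ under $\mathbb P_i$ is $\Delta(\nu-\mathbb E_iF_{t,i})$. Hence $R^*\ge\Delta T\nu/2$.

*Step 2: local entropy bounds sample complexity.* Let $e^{H_{ij}}$ be the largest size of an $\epsilon_j/8$-separated subset of $\Theta_i$ that lies in a ball of radius $2\epsilon_j$ centered in $\Theta_i$.

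Start from $\hat\theta_0=0$. Obtain $\hat\theta_j$ by least squares, on fresh samples, over a maximal such subset of the ball around $\hat\theta_{j-1}$. By Lemma 1 with $u=CL$ and induction, $\|\hat\theta_j-\theta\|\le\epsilon_j$ for all $j\le L$ with probability at least $0.9$. Therefore
$$N_i^*(\epsilon_l)\le C\sum_{j\le l}(H_{ij}+L)/\epsilon_j^2\qquad(l\le L).\tag{7}$$

*Step 3: local entropy forces regret.* Fix $j\le L$, and write $\epsilon=\epsilon_j$ and $H_i=H_{ij}$. We claim that
$$\min\Big\{T\epsilon,\ \sum_i(H_i+L)/\epsilon\Big\}\le CL^{9/2}R^*.\tag{8}$$
The added terms $L$, and the arms with $H_i\le CL$, contribute at most $C\sqrt{KTL}$, which Step 1 covers. For the remaining arms we may cap $H_i$ at $CT$ without changing the minimum.

Let $\eta=\epsilon/(C_1L)$ for a large constant $C_1$. For each remaining arm, take $e_i$ to be a unit vector along the center of its ball (any unit vector if the center is 0). Write the packing points as $\alpha'e_i+v$ with $v\perp e_i$.

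The pairs $(\alpha',\|v\|_i)$ lie in $O(L^2)$ squares of side $\eta$. So at least $e^{H_i/2}$ points have both coordinates within $\eta$ of one pair $(\alpha_i,\rho_i)$, with $|\alpha_i|\le1$ and $\rho_i\le2\epsilon$. Separation forces $\rho_i\ge\epsilon/20$. After possibly changing the sign of $e_i$ and moving $\alpha_i$ by at most $\eta$, we have $\alpha_i\in\{0\}\cup[\eta,1]$.

Now partition these arms three times, each time into $O(L)$ groups.

1. Group them by $\alpha_i$ up to a factor 2. Within a group, shrink each packing by a factor in $[1/2,1]$, so that all $\alpha_i$ equal one value $\alpha$. The points remain in $\Theta_i$, which is star-shaped.
2. Group them by the shrunken $\rho_i$, to within $\eta$ of a common value $\rho\in[\epsilon/40,2\epsilon]$.
3. Group them by $H_i$ up to a factor 2.

Let $I$ be the final group with the largest $\sum_{i\in I}H_i$, with one arm removed if it is all of $[K]$. With $H=\min_{i\in I}H_i/2$, we have $|I|H\ge\sum_iH_i/(CL^3)$, where the sum runs over the remaining arms.

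Rescale every $v$ to have norm exactly $\rho$. The rescaled vectors are at least $\epsilon/16-C\eta\ge\rho/50$ apart, and each packing point is within $C\eta$ of the corresponding $\alpha e_i+v$. For arms outside $I$, use the unit vectors $e_i\in\Theta_i$ from Step 1. For large $C_1$, Lemma 7 gives (8).

*Step 4: conclusion.* For $l\le L$, (7) and (8) give
$$\epsilon_l\min\Big\{T,\sum_iN_i^*(\epsilon_l)\Big\}\le C\sum_{j\le l}\min\Big\{T\epsilon_j,\sum_i\frac{H_{ij}+L}{\epsilon_j}\Big\}\le CL^6R^*.$$
For $l>L$, the left side is at most $T\epsilon_l\le\sqrt T\le CR^*$ by Step 1. Hence $\Psi\le CL^6R^*$. ∎
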